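# Frequent Elements using Gossip: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lahiri and Tirthapura showed that two sampling algorithms find the frequent elements in a network of $N$ nodes within $20N\ln N$ rounds of asynchronous uniform gossip, with error probability at most $\delta$. We give a short, self-contained proof for the same algorithms and constants. Its main step is that the ratio of uninformed to informed nodes shrinks in expectation by a fixed factor in every round. No division into phases, waiting times or moment generating functions are needed. We assume that the sampling rate is at most one and that $\delta\ge 2N^{-7}$. The original analysis tacitly uses the first condition and a stronger form of the second, and neither can be omitted. For an absolute threshold the guarantee is per item, as in the original proof. For a relative threshold we prove it for all items at once.

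## 1 Introduction

A large decentralized network often needs to know which data items are popular, although no node sees more than a small part of the data. *Gossip* lets it find out without a coordinator. Each node keeps a small sketch, sends it to random partners, and merges the sketches that it receives.

Lahiri and Tirthapura [1] gave gossip algorithms for two versions of this problem. With an *absolute threshold*, an item is frequent if at least $k$ nodes hold it. With a *relative threshold*, it is frequent if at least a fraction $\phi$ of the nodes hold it. Their main result (Theorems 2 and 4 of [1], one for each version) says that after $20N\ln N$ rounds, a frequent item is reported everywhere and an item well below the threshold is reported nowhere, each with probability at least $1-\delta$. The proof uses eight lemmas, six applications of Chernoff bounds, and the limit law for the coupon collector problem.

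We derive both theorems from two short lemmas, each proved from first principles.

- **Gossip.** When $j$ nodes are informed, consider the ratio $(N-j)/j$. A round multiplies its expectation by at most $1-\frac1{2N}$, whatever $j$ is. Markov's inequality then bounds the dissemination time.
- **Sampling.** Forcing one node into the sample raises any count by at most one. This bounds both kinds of error for both algorithms.

We show that $2N\ln(2N^3/\delta)$ rounds suffice for every $\delta\in(0,1)$, provided the sampling rate is at most one. This is at most $20N\ln N$ when $\delta\ge 2N^{-7}$. The proofs in [1] also treat the rate as a probability, and the proof of Lemma 1 there uses $\delta>2/N$, in which case our bound is below $8N\ln N$. We do not need the condition $\lambda\ge k^{3/4}$ that Lemma 2 of [1] places on the approximation error $\lambda$. For the relative threshold we obtain correctness for all items simultaneously.

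### 1.1 Related Work

The algorithms are those of Lahiri and Tirthapura [1]. Their work also has a journal version [2]; our comparisons and theorem numbers refer to [1]. Cafaro, Epicoco and Pulimeno [3] later analyzed a different gossip protocol for frequent items, based on the Space-Saving algorithm.

The spread of one item under asynchronous gossip is the one-way epidemic of Angluin, Aspnes and Eisenstat [4]. The simplest earlier high-probability analysis we know is the one given by Berenbrink *et al.* [5, Appendix A.2]. It writes the spreading time as a sum of independent geometric variables, estimates a harmonic sum, and invokes a tail inequality for such sums (see Janson [6]). One could shorten [1] by combining it with Chernoff bounds and Hoeffding's comparison of sampling with and without replacement [7]. That proof would rest on three outside inequalities. Our gossip lemma replaces the decomposition, the harmonic sum and the tail inequality by one identity, and our sampling lemma replaces the other two inequalities.

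The closest precedent for the gossip lemma is due to Mosk-Aoyama and Shah [8], who treat general graphs in two phases. They track the reciprocal of the number of informed nodes until half are informed, and the number of uninformed nodes afterwards. Our ratio is the product of these two quantities. It is also the classical substitution that linearizes the logistic equation. Passing from expected contraction to a tail bound is the standard multiplicative drift argument; see Doerr and Goldberg [9].

The method of the sampling lemma is not new. Ghosh and Goldstein [10] obtained concentration from bounded size-bias couplings. The recursions (1) and (2) below, and their iteration, are due to Arratia and Baxendale [11, Lemma 2.1 and Theorem 1.1]. We reprove the case we need. The resulting error bound is proportional to the frequency of the item, so it can be summed over all items. This avoids merging rare items into groups, as Budiu *et al.* [12, Appendix C.3] do for a related sampling guarantee.

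### 1.2 Organization of the Paper

Section 2 fixes the model. Section 3 proves the two lemmas and the theorem for an absolute threshold, and Section 4 deduces the theorem for a relative threshold. Section 5 extends the argument to synchronous gossip. Appendix A shows why the hypotheses are needed.

## 2 Model

There are $N$ nodes, and node $i$ holds one item $m_i$. The frequency $f_v$ of an item $v$ is the number of nodes that hold it, so $\sum_v f_v=N$. The input is fixed but arbitrary, and $\delta\in(0,1)$ is the allowed error probability.

**Absolute Threshold.** Given $0<\lambda<k$, item $v$ is *frequent* if $f_v\ge k$ and *infrequent* if $f_v<k-\lambda$.

**Relative Threshold.** Given $0<\psi<\phi<1$, the same definitions apply with $k=\phi N$ and $\lambda=\psi N$. The nodes need not know $N$.

**Time Model.** In each round of the asynchronous model, one sender and one receiver are drawn uniformly from the $N$ nodes, independently of each other and of the past. Node $i$ has *reached* node $l$ if $l=i$, or if a chain of messages sent in increasing rounds leads from $i$ to $l$. The gossip is *complete* when every node has reached every node.

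**Performance Metrics.** We count rounds and transmitted tuples. As in [1], a tuple is taken to occupy a constant number of bytes. Round counts and sketch sizes are rounded up to integers.

## 3 Frequent Elements with an Absolute Threshold

The algorithm in Figure 1 draws a random set $T$ of nodes and spreads their items through the network. Its cutoff $r$ lies midway between the expected sample counts of items with frequencies $k-\lambda$ and $k$.

> **Parameters:** $p=\frac{12k}{\lambda^2}\ln\frac2\delta$ and $r=p\,(k-\frac\lambda2)$.
>
> 1. **Initialization.** Independently with probability $p$, set $S_i=\{(i,m_i)\}$. Otherwise set $S_i=\emptyset$.
> 2. **Gossip.** As sender, transmit $S_i$. On receiving $S_l$, replace $S_i$ by $S_i\cup S_l$.
> 3. **Query.** Report each item that appears in more than $r$ tuples of $S_i$.

**Fig. 1.** The algorithm of [1] for an absolute threshold, at node $i$.

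### 3.1 Analysis

We state the sampling lemma so that it also serves in Section 4. A *sample of rate* $p\in(0,1]$ is a random set $T$ of nodes of either of two kinds: it contains each node independently with probability $p$, or it is uniform among the sets of a fixed size $pN$.

**Lemma 1.** *Let $T$ be a sample of any rate $p\in(0,1]$, let $0<\lambda<k$, and put*
$$r=p\Big(k-\frac\lambda2\Big),\qquad \varepsilon=\exp\Big(\frac14-\frac{p\lambda^2}{8k}\Big).$$
*Let $A$ be a fixed set of $f$ nodes, and let $X=|A\cap T|$.*

*(a)* **False Negative.** *If $f\ge k$, then $\Pr[X\le r]\le\varepsilon$.*

*(b)* **False Positive.** *If $f\le k-\lambda$, then $\Pr[X\ge r]\le \frac{pf}{r}\,\varepsilon\le\varepsilon$.*

*Proof.* Force a node $i$ into $T$ as follows: if it is absent, insert it, and in the fixed-size case evict a uniformly random old member. By independence in the first case and symmetry in the second, the result is distributed as $T$ conditioned on $i\in T$. The operation raises $X$ by at most one. Hence, for every real $x$,
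$$x\Pr[X\le x]\ \ge\ E[X\mathbf 1_{X\le x}]=\sum_{i\in A}p\Pr[X\le x\mid i\in T]\ \ge\ pf\,\Pr[X\le x-1],\tag{1}$$
$$x\Pr[X\ge x]\ \le\ E[X\mathbf 1_{X\ge x}]=\sum_{i\in A}p\Pr[X\ge x\mid i\in T]\ \le\ pf\,\Pr[X\ge x-1].\tag{2}$$

Put $a=p\lambda/2$ and $s=\lfloor a\rfloor$, so that $r+a=pk$ and $r-a=p(k-\lambda)>0$. In case (a) we have $pf\ge r+a$, and we apply (1) at $x=r+1,\dots,r+s$. In case (b) we have $pf\le r-a$, and we apply (2) at $x=r,r-1,\dots,r-s$. This gives, respectively,
$$\Pr[X\le r]\le\prod_{j=1}^{s}\frac{r+j}{r+a},\qquad\qquad \Pr[X\ge r]\le\frac{pf}{r}\prod_{j=1}^{s}\frac{r-a}{r-j}.$$
In both products, the $j$th denominator is at most $pk$ and exceeds its numerator by $a-j\ge0$. So the $j$th factor is at most $e^{-(a-j)/(pk)}$. Since
$$2\sum_{j=1}^s(a-j)=a^2-a+(a-s)(s+1-a)\ \ge\ a^2-a,$$
both products are at most $\exp\big(\frac{a-a^2}{2pk}\big)=\exp\big(\frac{\lambda}{4k}-\frac{p\lambda^2}{8k}\big)\le\varepsilon$. ∎

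**Analysis of the Gossip.** The next lemma concerns only the pattern of messages, so it too applies to both algorithms.

**Lemma 2.** *The gossip is incomplete after $R$ rounds with probability at most $N^3e^{-R/(2N)}$. This is at most $\delta/2$ if $R\ge 2N\ln(2N^3/\delta)$.*

*Proof.* Fix a source node, and call the nodes that it has reached *informed*. When $j$ nodes are informed, let $\Phi=\frac{N-j}{j}=\frac Nj-1$. A message from an informed node goes to an uninformed one with probability $\frac{N-j}{N}$, so it lowers $\Phi$ in expectation by
$$\frac{N-j}{N}\Big(\frac Nj-\frac N{j+1}\Big)=\frac{\Phi}{j+1}.\tag{3}$$
The sender is informed with probability $j/N$. Given the past, a round therefore lowers $\Phi$ in expectation by $\frac jN\cdot\frac\Phi{j+1}\ge\frac\Phi{2N}$. Initially $\Phi<N$, so after $R$ rounds $E[\Phi]\le N(1-\frac1{2N})^R\le Ne^{-R/(2N)}$.

If some node is uninformed, then $\Phi\ge1/N$. By Markov's inequality this has probability at most $N^2e^{-R/(2N)}$. A union bound over the $N$ sources finishes the proof. ∎

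Together the lemmas give Theorem 2 of [1].

**Theorem 1.** *Suppose $p\le1$, and run the algorithm in Figure 1 for at least $2N\ln(2N^3/\delta)$ rounds. Then each frequent item is reported by every node with probability at least $1-\delta$, and each infrequent item is reported by no node with probability at least $1-\delta$. In particular, $20N\ln N$ rounds suffice if $\delta\ge2N^{-7}$.*

*Proof.* Apply Lemma 1 to the set $A$ of nodes holding the item. Here $\varepsilon=e^{1/4}(\delta/2)^{3/2}<\delta/2$, because $e^{1/4}<\sqrt2$. Every sketch contains at most $X$ copies of the item, and exactly $X$ once the gossip is complete. So an infrequent item is reported somewhere only if $X>r$, which has probability at most $\delta/2$. A frequent item is missed somewhere only if $X\le r$ or the gossip is incomplete. By Lemmas 1 and 2, this has probability at most $\delta/2+\delta/2$. ∎

**Communication Complexity.** The bound in Theorem 3 of [1] needs no further analysis of the gossip.

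**Corollary 1.** *Suppose $p\le1$ and $k\le N$. With probability at least $1-\delta$, the first $20N\ln N$ rounds transmit $O\big(\frac{N^2k}{\lambda^2}\ln\frac2\delta\,\ln N\big)$ tuples.*

*Proof.* A message has at most $|T|$ tuples. Apply Lemma 1(b) to the set of all nodes, with the same $p$ and with $3N,2N$ in place of $k,\lambda$. It gives $\Pr[|T|\ge2pN]\le e^{1/4-pN/6}$. This is less than $\delta$, since $pN\ge pk\ge12\ln\frac2\delta$. ∎

## 4 Frequent Elements with a Relative Threshold

Since the nodes do not know $N$, the algorithm in Figure 2 fixes the size of the sample in place of its rate. Random weights let the nodes agree on which tuples to keep.

> **Parameters:** $t=\big\lceil\frac{128}{\psi^2}\ln\frac3\delta\big\rceil$ and $r=(\phi-\frac\psi2)\,t$.
>
> 1. **Initialization.** Draw an independent uniform weight $w_i\in(0,1)$, and set $S_i=\{(m_i,w_i)\}$.
> 2. **Gossip.** As sender, transmit $S_i$. On receiving $S_l$, keep the $t$ lightest tuples of $S_i\cup S_l$, or all of them if there are fewer.
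> 3. **Query.** Report each item that appears in at least $r$ tuples of $S_i$.

**Fig. 2.** The algorithm of [1] for a relative threshold, at node $i$.

### 4.1 Analysis

Only the order of the weights matters, so we do not have to estimate the $t$th smallest weight. The following is Theorem 4 of [1], for all items at once.

**Theorem 2.** *Suppose $t\le N$, and run the algorithm in Figure 2 for at least $2N\ln(2N^3/\delta)$ rounds. Then, with probability at least $1-\delta$, every node reports all frequent items and no infrequent item. In particular, $20N\ln N$ rounds suffice if $\delta\ge2N^{-7}$.*

*Proof.* The weights are almost surely distinct. Let $T$ consist of the $t$ nodes with the smallest weights. Their tuples are never discarded, so once the gossip is complete, every sketch consists of exactly these tuples.

By symmetry, $T$ is a fixed-size sample of rate $p=t/N$. Apply Lemma 1 with $k=\phi N$ and $\lambda=\psi N$. Its cutoff $r$ is the one in Figure 2, and $\varepsilon\le e^{1/4}(\delta/3)^{16/\phi}$. The sample misclassifies an item $v$ with probability at most $\frac{pf_v}{r}\varepsilon$. For infrequent $v$ this is part (b), and for frequent $v$ it follows from part (a) because $pf_v\ge r$. Since $\sum_v pf_v=t$, the probability that any item is misclassified is at most
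$$\frac tr\,\varepsilon\ \le\ \frac{2\varepsilon}{\phi}\ \le\ \frac3\phi\Big(\frac\delta3\Big)^{16/\phi}\ \le\ \frac\delta\phi\,3^{-15/\phi}\ \le\ \frac\delta{15},$$
where the last step uses $3^y\ge y$. By Lemma 2, incomplete gossip adds at most $\delta/2$. ∎

A message has at most $t$ tuples, so $20N\ln N$ rounds always transmit $O\big(\frac1{\psi^2}\ln\frac3\delta\cdot N\ln N\big)$ tuples.

## 5 Extensions

### 5.1 Synchronous Model

In a synchronous round, every node sends its current sketch to an independent uniform receiver, and the received sketches are then merged. The identity (3) handles this model as well.

**Lemma 3.** *The gossip is incomplete after $R$ synchronous rounds with probability at most $N^32^{-R}$.*

*Proof.* Define $\Phi$ as in Lemma 2. In a round that starts with $j$ informed nodes, deliver their $j$ messages one at a time. After $h$ deliveries, at most $j+h$ nodes are informed. By (3), the next delivery multiplies $\Phi$ in conditional expectation by at most $\frac{j+h}{j+h+1}$. The whole round therefore multiplies it by at most
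$$\prod_{h=0}^{j-1}\frac{j+h}{j+h+1}=\frac12 .$$
So $E[\Phi]\le N2^{-R}$ after $R$ rounds, and we conclude as in Lemma 2. ∎

Using Lemma 3 in place of Lemma 2 gives the following.

**Theorem 3 (Synchronous gossip).** *The guarantees of Theorem 1 (if $p\le1$) and of Theorem 2 (if $t\le N$) hold after at least $\log_2(2N^3/\delta)$ synchronous rounds.*

This recovers the bound of $(1+3\ln2)\log_2N$ rounds in Theorem 7 of [1] when $\delta\ge2N^{-0.07}$, and hence for each fixed $\delta$ and all large $N$. The synchronous extension in [1] invokes a theorem of Frieze and Grimmett [13], which allows smaller $\delta$ at that number of rounds. We do not recover that range.

## A The Hypotheses in Sections 3 and 4

Theorems 2 and 4 of [1] are printed without side conditions. The following observations, which are not used in the proofs above, show that the qualifications we have made explicit cannot be omitted.

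**The sampling rate.** If $p>1$ or $t>N$, then every node is sampled. The cutoff $r$ exceeds every infrequent frequency, so there are no false positives. An item whose full frequency passes the cutoff is reported everywhere once the gossip is complete, so Lemma 2 still gives the guarantee for it. Any other item is never reported. For small enough $\lambda$ or $\psi$ we have $r>N$, and then every frequent item is missed.

**A lower bound on $\delta$ at $20N\ln N$ rounds.** A given node receives no message during these rounds with probability $(1-1/N)^{\lceil20N\ln N\rceil}$, which is at least $N^{-21}$ for large $N$. Take $\delta=N^{-22}$ and give all nodes the same item. Choose $k=N$ and $\lambda=N/2$, or $\phi=1/2$ and $\psi=1/4$. For large $N$ we have $p\le1$, $t\le N$ and $r>1$. A node that has received no message holds at most one tuple and reports nothing, so the error probability exceeds $\delta$.

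**The absolute guarantee is per item.** Fix an integer $k$, and fix $\lambda$ and $\delta$ with $p<1$. Let the input consist of $N/k$ items of frequency $k$. Each is absent from the sample with probability $(1-p)^k>0$, independently of the others. The probability that all are reported therefore tends to $0$ as $N$ grows, however long the gossip runs.
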